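# An Area Law for Truncated Critics in Partially Observed Linear-Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable multi-agent reinforcement learning for voltage control gives each critic only the measurements within $\kappa$ hops, and bounds the resulting error by the exponential decay property. That property is a theorem about states. This paper shows that it fails for measurements and identifies its replacement. The error studied is the mean-square error, averaged over agents, under the stationary on-policy distribution. In general networked models it need not decay at all.

For stable linear-Gaussian closed loops with Lipschitz rewards, bounded local dimension, unit signal level, time constant $\tau$ and noise floor $\sigma$, we prove an area law. The error is bounded by the number of edges per agent that must be cut to obtain parts of diameter $\kappa$, times a factor logarithmic in $1/\sigma$. On planar networks, the worst case is $\Theta(\min\{1,\tau\log(1/\sigma)/\kappa\})$ for critics that read current measurements. For critics that read measurement histories it is $\Theta(\min\{1,\log(1/\sigma)/\kappa\})$ when $\tau\le1/\sigma$. Both lower bounds hold on a path, for $\kappa$ up to order $\sigma^{\delta-1}$ with any fixed $\delta\in(0,1)$. For deadbeat systems with current measurements and arbitrarily small noise, the area law is tight on every connected bounded-degree graph, up to constants and a factor of two in the radius.

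## I. Introduction

Power grids contain a growing number of inverter-based generators, and multi-agent reinforcement learning (MARL) is a candidate for coordinating their voltage control. A critic that reads the whole grid does not scale. The scalable network-aware (SNA) framework of Xu, Zheng and Qu [1] therefore restricts each critic to its $\kappa$-hop neighborhood, and it has been demonstrated on 114 generators.

The justification in [1] is the exponential decay property of Qu, Wierman and Li [2]. With discount factor $\gamma$, states and actions more than $\kappa$ hops away change an agent's Q-function by $O(\gamma^{\kappa+1})$. This property has been extended to stochastic networks [3], linear-quadratic control [4] and continuous spaces [5], and refined through policy-dependent conditions [6].

These results concern Q-functions of *states*. An inverter measures only some of its state variables, so the critics of [1] take *observations*, and [1, Prop. 1] carries the decay property over to them. The two settings differ. A remote measurement may be unable to influence an agent's reward for a long time and still reveal that agent's hidden state immediately.

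Estimation theory provides the closest earlier work. Rebeschini and van Handel [7] show that conditioning can destroy mixing in nonlinear models. For Gaussian models, decay estimates for inverses of banded matrices [8] give exponential bounds whose decay length grows polynomially with the condition number. Barooah and Hespanha [9] derive error scaling laws for relative measurements. El Alaoui and Montanari [10] prove that local estimators of discrete labels are asymptotically optimal on amenable graphs, provided a small fraction of the hidden labels is revealed. None of these determines the radius that a critic needs in a partially observed dynamic network.

This paper determines that radius, in the worst case, for small-signal models. Our upper bound needs no revealed states and is logarithmic in the conditioning. Errors are mean-square, averaged over agents and taken under the stationary distribution. The contributions are as follows.

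1. For stable linear-Gaussian closed loops with Lipschitz rewards, we bound the truncation error on any graph by a boundary-to-volume ratio (Proposition 2). On planar networks, with the other parameters fixed, error $\epsilon$ requires only radius $O(\log(1/\sigma)/\epsilon)$.
2. Examples on a single feeder match this bound in the radius, the noise floor and the time constant, within the ranges stated in the abstract (Propositions 3 and 4). They also show that any exponential bound with prefactor polynomial in $1/\sigma$ has decay length $\Omega(1/(\sigma\log(1/\sigma)))$. At fixed small accuracy, the area law thus certifies an exponentially smaller radius than any such bound.
3. For deadbeat systems with current measurements and no prescribed noise floor, the same ratio governs the worst case on every connected bounded-degree graph (Proposition 5).

Section II formulates the problem. Section III shows that the general model has no decay and introduces graph partitions. Section IV states the area law, Section V constructs the matching examples, and Section VI concludes. The longer proofs are in the appendices.

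## II. Problem Formulation

### A. Networked MDP with Local Observations

There are $N\ge2$ agents on a connected graph $\mathcal G=(\mathcal N,\mathcal E)$, and $\mathcal N_i^\kappa$ is the ball of radius $\kappa$ around agent $i$. In a networked Markov decision process (MDP), the next local states are drawn independently. The next state of agent $i$ depends on its action $a_i$ and on the states in $\mathcal N_i^1$.

Agent $i$ observes a part $o_i$ of its state $s_i$ and draws $a_i$ from a policy $\pi_i(\cdot\mid o_i)$. Write $y_i=(o_i,a_i)$. The reward is $r_{i,t}=r_i(y_{i,t})$, and $\gamma\in(0,1)$.

### B. Truncation Error

A Q-function of observations is defined only once the hidden states have a distribution. We fix the policy and take the closed loop to be stationary, which models a long on-policy replay buffer. For $S\subseteq\mathcal N$, the data $\mathcal D_S$ are one of the following.

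1) *Snapshot critics:* $\mathcal D_S=y_{S,0}$. This is the input used in [1].

2) *History critics:* $\mathcal D_S=(y_{S,t})_{t\le0}$. This is the input of an ideal recurrent network.

In either case, the untruncated Q-function and the truncation error are

$$Q_i=\mathbb E\Big[\sum_{t\ge0}\gamma^t r_{i,t}\,\Big|\,\mathcal D_{\mathcal N}\Big],\qquad
\varepsilon_\kappa=\frac1N\sum_{i}\inf_{\hat Q_i}\mathbb E\big(Q_i-\hat Q_i(\mathcal D_{\mathcal N_i^\kappa})\big)^2. \tag{1}$$

We write $\varepsilon^{\rm S}_\kappa$ and $\varepsilon^{\rm H}_\kappa$ for the two cases. The infimum runs over all measurable functions, so lower bounds apply to every architecture and training method. It is attained by regressing the return on $\mathcal D_{\mathcal N_i^\kappa}$.

### C. Small-Signal Model

Take linear dynamics with Gaussian noise and linear-Gaussian local policies. Then $x_i=(s_i,a_i)$ obeys

$$x_t=Fx_{t-1}+w_t,\qquad F_{ij}=0\ \text{ for } j\notin\mathcal N_i^1, \tag{2}$$

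and $y_i$ is a subvector of $x_i$. The vectors $w_{i,t}$ are centered Gaussian and independent over $i$ and $t$. Their covariances are constant in time and may be singular. With $\|\cdot\|$ denoting the Euclidean or spectral norm, we assume the following.

- **(A1) Stability.** $\|F^t\|\le Ke^{-t/\tau}$ for all $t\ge0$, where $K,\tau\ge1$.
- **(A2) Normalization.** $\dim x_i\le m$, $\operatorname{Cov}(x_t)\preceq I$, and each $r_i$ is 1-Lipschitz.
- **(A3) Noise floor.** $\operatorname{Cov}(y_1,\dots,y_T)\succeq\sigma^2I$ for every horizon $T$, where $0<\sigma\le1$.

Assumption (A3) holds if each logged value carries independent noise of variance $\sigma^2$ that is not fed back. It also holds if $\operatorname{Cov}(w_t)\succeq(1+\|F\|)^2\sigma^2I$. Thus $1/\sigma$ is the dynamic range of the measurements. The system is *deadbeat* if $F^\nu=0$ for some $\nu\ge1$.

## III. Preliminaries

### A. Exponential Decay Does Not Transfer to Observations

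For bounded rewards, [1, Eq. (7)] would give $\varepsilon_\kappa^{\rm S}=O(\gamma^{2\kappa+2})$. This does follow from [2] when the agents' initial states are independent. Coupled dynamics, however, destroy that independence. The next example is a spatial version of Blackwell's parity example [7, Ex. 2.1].

**Proposition 1.** *On a path with $N$ agents there is a networked MDP with four bits of state per agent and rewards $\pm1$ such that, for all $0\le\kappa<N$,*
$$\varepsilon^{\rm S}_\kappa=\varepsilon^{\rm H}_\kappa=\gamma^2\Big(1-\frac{\kappa+1}{N}\Big).$$

*Proof.* Each agent has a single action and the state $(b_i,c_i,p_i,v_i)\in\{\pm1\}^4$. The $b_{i,t}$ are independent fair signs, $b_{0,t}\equiv1$, and
$$c_{i,t}=b_{i,t-1},\qquad p_{i,t}=b_{i,t-1}b_{i-1,t-1},\qquad v_{i,t}=c_{i,t-1}.$$
Agent $i$ observes $(p_i,v_i)$ and earns $v_i$. We have $v_{i,1}=b_{i,-1}=\prod_{j\le i}p_{j,0}$, and later rewards are independent of the data. Hence $Q_i=v_{i,0}+\gamma b_{i,-1}$, and agents $i\le\kappa+1$ can compute it.

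Flipping all of $b_{1,-1},\dots,b_{N,-1}$ leaves the data of agents $2,\dots,N$ unchanged. For $i>\kappa+1$, the sign $b_{i,-1}$ is therefore independent of the local data, and the error is $\gamma^2$. ∎

A positive result must therefore restrict the dynamics. From here on we use model (2).

### B. Graph Partitions

Let $e(P)$ be the number of edges with exactly one end in $P$. Define the boundary-to-volume ratio

$$\beta_\kappa=\min_{\mathcal P}\frac1N\sum_{P\in\mathcal P}e(P), \tag{3}$$

where $\mathcal P$ ranges over partitions of $\mathcal N$ in which any two agents of one part are within distance $\kappa$ in $\mathcal G$.

On a tree, $\beta_\kappa\le4/\kappa$. To see this, root the tree, classify the edges by depth modulo $\lfloor\kappa/2\rfloor+1$, and cut the smallest class.

For a planar graph and any $h\ge1$, Klein, Plotkin and Rao [11] show that one can delete $O(|\mathcal E|/h)$ edges so that any two nodes of a remaining component are within distance $O(h)$ in $\mathcal G$. Since $|\mathcal E|\le3N$, planar networks have $\beta_\kappa=O(1/\kappa)$.

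## IV. Methods

### A. Area Law for Truncated Critics

**Proposition 2.** *Under (A1)–(A3), on every graph and for every $\kappa\ge0$,*

$$\varepsilon_\kappa\le\frac{20\,m\,\gamma^2}{(1-\gamma)^3}\,\min\{1,\Lambda\beta_\kappa\}, \tag{4}$$

*where*

- *(a) $\Lambda=\tau\ln(3K/\sigma)$ for snapshot critics;*
- *(b) $\Lambda=\nu$ for snapshot critics when $F^\nu=0$;*
- *(c) $\Lambda=\ln(3K\tau/\sigma)$ for history critics.*

The proof is in Appendix A. The partition is used only in the analysis, so the critics do not need to know it.

### B. Rationale

A region $P$ exchanges $O(m\,e(P))$ real numbers with the rest of the network at each step. The cross-covariance of the two sides over $T$ steps therefore has rank $O(m\,e(P)T)$, apart from the initial condition. Remote data may change the predictions throughout $P$, but they do so in few directions, each of variance at most one.

For a snapshot, what matters is how many past exchanges are still above the noise floor. This is about $\tau\ln(1/\sigma)$ per cut edge. With histories, an information bound must be shared among all time steps, and the factor $\tau$ moves inside the logarithm.

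The ingredients have precedents. Boundary bounds on mutual information are known as area laws [12] and also drive the argument of [10]. Low off-diagonal rank in solutions of Lyapunov equations is studied in [13]. The link between mutual information rates and prediction gains goes back to Geweke [14].

## V. Case Study

We construct three families of systems. Their rewards are single measured coordinates, and they need no actions; Section V-D gives a variant with actions. All entries of $\theta,z,g$ have variance $1/9$, and all entries of $n,n'$ have variance $1$. These variables are centered Gaussian and mutually independent across agents and times. Put

$$\ell=\ln\frac{1}{30\kappa\sigma}. \tag{5}$$

### A. A Feeder with Snapshot Critics

**Proposition 3.** *Let $\kappa,\tau\ge1$ and $\ell\ge3$. There is a system on a path that satisfies (A1)–(A3) with $m=6$ and $K=7$, and has*
$$\varepsilon^{\rm S}_\kappa\ge\frac{\gamma^2}{540}\min\Big\{1,\frac{\tau\ell}{\kappa}\Big\}.$$

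The idea is to hide each agent's next reward behind disturbances that cancel only when measurements are summed along the whole feeder. Delay lines let many such sums share the feeder without raising the local dimension.

Set
$$\rho=e^{-1/\tau},\qquad R=\min\{\kappa,\lfloor\tau\ell\rfloor-1\},\qquad L=\lceil2\kappa/R\rceil+2.$$
The path has $L$ segments of $R$ agents, indexed $(k,u)$ in lexicographic order. Write $\bar u=R+1-u$. For $1\le k<L$, agent $(k,R)$ holds a hidden source $\theta_{k,t}$, and $\theta_0=\theta_L=0$. Agent $(k,u)$ holds a hidden signal $z_{k,u,t}$ and two hidden registers

$$f_{k,u,t}=\rho^{u}\theta_{k-1,t-u},\qquad b_{k,u,t}=\rho^{\bar u}\theta_{k,t-\bar u}. \tag{6}$$

Each register equals $\rho$ times the previous value of a source or register at most one hop away, so (6) has the form (2). The measurements are

$$\begin{aligned}
p_{k,u,t}&=\rho^{u}b_{k,u,t-1}-\rho^{\bar u}f_{k,u,t-1}+3\sigma z_{k,u,t}+\sigma n_{k,u,t},\\
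v_{k,u,t}&=z_{k,u,t-1}+\sigma n'_{k,u,t},
\end{aligned} \tag{7}$$

and the reward is $v_{k,u,t}$. Appendix B verifies the bound.

### B. A Feeder with History Critics

**Proposition 4.** *Let $\kappa\ge1$ and $\ell\ge3$. There is a system on a path that satisfies (A1)–(A3) with $m=2$, $K=7$ and $\tau=1$, and has*
$$\varepsilon^{\rm H}_\kappa\ge\frac{\gamma^2}{40}\min\Big\{1,\frac{\ell}{\kappa}\Big\}.$$

Agent $j$ holds a hidden variable $g_{j,t}$, with $g_{0,t}\equiv0$. It measures and earns

$$p_{j,t}=g_{j,t}-\lambda_jg_{j-1,t-1}+\sigma n_{j,t},\qquad
\lambda_j=\begin{cases}1,&j\le\kappa+1,\\2,&j>\kappa+1.\end{cases} \tag{8}$$

A critic that sees the head of the feeder can invert (8) accurately, until the doubling amplifies the noise to order one. A critic that does not see the head misses one mode, and that mode is largest at the critic's own position. The details are in Appendix B.

In both propositions, $N$ can be made arbitrarily large by joining independent copies end to end.

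### C. Influence of the Topology

**Proposition 5.** *Let $\mathcal G$ be any connected graph with maximum degree $d$, and let $\kappa\ge0$. Consider all systems on $\mathcal G$ with $F^2=0$ and $\|F\|\le1$ that satisfy (A2) with $m=24d$ and (A3) for some $\sigma>0$. Over this class,*

$$\frac{\gamma^2}{216\,d}\,\beta_{2\kappa}\le\sup\varepsilon^{\rm S}_\kappa\le\frac{960\,d\,\gamma^2}{(1-\gamma)^3}\,\beta_\kappa. \tag{9}$$

*The lower bound also holds for $\varepsilon_\kappa^{\rm H}$.*

Appendix C builds a sensor matrix whose rows are linearly independent inside every ball but satisfy at least $N\beta_{2\kappa}/2$ independent global relations. Kirchhoff's voltage law around long loops is the simplest instance of such relations. A qualitative analogue for nonamenable groups, also based on generic coefficients, is due to Bartholdi [15].

For example, take a $d$-regular graph with $d\ge3$ and girth above $4\kappa+1$. Every part of diameter at most $2\kappa$ induces a forest, so $\beta_{2\kappa}\ge d-2$, and the worst-case error is bounded below by a constant. On bounded-degree planar graphs, the same class has snapshot error $O(1/\kappa)$ however small the noise is.

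### D. Comprehensive Evaluation

**Corollary 1.** *Fix $\gamma$, $m\ge6$, $K\ge7$ and $\delta\in(0,1)$, and let $1\le\kappa\le\sigma^{\delta-1}/610$. Over all systems satisfying (A1)–(A3) on planar graphs,*

$$\sup\varepsilon^{\rm S}_\kappa=\Theta\Big(\min\Big\{1,\frac{\tau\ln(1/\sigma)}{\kappa}\Big\}\Big),\qquad
\sup\varepsilon^{\rm H}_\kappa=\Theta\Big(\min\Big\{1,\frac{\ln(1/\sigma)}{\kappa}\Big\}\Big),$$

*where the second statement assumes $\tau\le1/\sigma$. The constants depend only on $\gamma,m,K,\delta$. The same holds over trees and over paths.*

*Proof.* The upper bounds follow from (4) and $\beta_\kappa=O(1/\kappa)$. The condition on $\kappa$ gives $\ell\ge3+\delta\ln(1/\sigma)$, so Propositions 3 and 4 give the lower bounds. ∎

Two further consequences follow from the examples.

1) *Exponential bounds have a long decay length.* Suppose $\varepsilon_\kappa\le C\sigma^{-p}e^{-\kappa/\xi}$ holds over this class for all $\kappa$, with $C$ and $p$ fixed. At $\kappa=\lfloor1/(610\sigma)\rfloor$, both examples have error $\Omega(\sigma)$. Hence $\xi=\Omega(1/(\sigma\ln(1/\sigma)))$ as $\sigma\to0$.

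2) *The error is not an action-independent offset.* With two more coordinates per agent and smaller constants, Propositions 3 and 4 hold with rewards in $[-1,1]$. In that variant the error of the best truncated critic is an odd function of the agent's own action. Appendix B proves this.

The results have limits. The examples are synthetic and are not inverter models. The upper bound assumes linear policies and concerns the best local critic, which temporal-difference learning on snapshots need not find. We make no claim about the return of the trained actors, and the experiments of [1] are not contradicted. For $\kappa$ near $1/\sigma$, our bounds differ by a logarithmic factor. In Proposition 5, the noise floor depends on the graph and may be very small.

## VI. Conclusion

Truncating observations is different from truncating states. In general networked MDPs, the error need not decrease with the radius. In stable linear-Gaussian networks with Lipschitz rewards, its average obeys an area law. On planar networks this gives the rate $1/\kappa$ with a logarithmic dependence on the noise floor, and neither can be improved within the range of Corollary 1. Extending the upper bound to neural policies on a linear plant remains open.

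## Appendix A: Proof of Proposition 2

Fix a nonempty proper subset $P$ with complement $\bar P$, and put $q=4m\,e(P)$. For $t\ge1$, define

$$\Delta_t(P)=\mathbb E\big\|\mathbb E[y_{P,t}\mid\mathcal D_{\mathcal N}]-\mathbb E[y_{P,t}\mid\mathcal D_P]\big\|^2 .$$

We first prove that, in all three cases,

$$\Delta_t(P)\le5\,q\,t\,\Lambda. \tag{10}$$

For $P=\mathcal N$ both sides vanish.

**1) Rank across the cut.** Let $\tilde x$ solve (2) for $T$ steps from a zero initial state. We claim that

$$\operatorname{rank}\operatorname{Cov}(\tilde x_{P,1:T},\tilde x_{\bar P,1:T})\le qT. \tag{11}$$

Let $D$ be $F$ with its two blocks between $P$ and $\bar P$ set to zero. Each removed block has at most $m\,e(P)$ nonzero rows, so $\operatorname{rank}(F-D)\le q/2$.

Let $Z$ be the $T\times T$ delay matrix and $\Phi_F=(I-Z\otimes F)^{-1}$. Then $\tilde x_{1:T}=\Phi_Fw_{1:T}$, and
$$\Phi_F-\Phi_D=\Phi_F\big(Z\otimes(F-D)\big)\Phi_D$$
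has rank at most $qT/2$. With $W=\operatorname{Cov}(w_{1:T})$,
$$\Phi_FW\Phi_F^\top=\Phi_DW\Phi_D^\top+(\Phi_F-\Phi_D)W\Phi_F^\top+\Phi_DW(\Phi_F-\Phi_D)^\top .$$
The first term on the right has no entries between $P$ and $\bar P$. This proves (11).

**2) Snapshot critics.** Write $\mathbb E[y_{P,t}\mid y_{P,0}]=Jy_{P,0}$, and set
$$X=\operatorname{Cov}\big((y_{P,t},y_{P,0}),\,y_{\bar P,0}\big),\qquad
\Gamma=[\,I\ \ {-J}\,]\,X\,\operatorname{Cov}(y_{\bar P,0}\mid y_{P,0})^{-1/2}.$$
By Gaussian conditioning, the difference of the two predictions has covariance $\Gamma\Gamma^\top$. Thus $\Delta_t(P)=\sum_ks_k(\Gamma)^2$, where $s_k$ denotes the $k$th largest singular value.

By (A2), $\Gamma\Gamma^\top\preceq I$ and $J\operatorname{Cov}(y_{P,0})J^\top\preceq I$. By (A3), it follows that $\|J\|\le1/\sigma$, and also $\operatorname{Cov}(y_{\bar P,0}\mid y_{P,0})\succeq\sigma^2I$. Therefore

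$$s_k(\Gamma)\le\min\{1,\sqrt2\,\sigma^{-2}s_k(X)\}. \tag{12}$$

For an integer $h\ge1$ and $j\ge-h$, split $x_j=\tilde x_j+F^{j+h}x_{-h}$. Here $\tilde x$ starts from zero at time $-h$ and is independent of $x_{-h}$. By (11), the first part contributes to $X$ a matrix of rank at most $q(h+t)$. The second part contributes a matrix of norm at most $\sqrt2\sup_{j\ge h}\|F^j\|^2$.

In case (b), take $h=\nu$. The second contribution vanishes, so $\Delta_t(P)\le q(\nu+t)\le2qt\nu$.

In case (a), (12) and (A1) give
$$s_k(\Gamma)\le2K^2\sigma^{-2}e^{-2h/\tau}\qquad\text{for }k>q(h+t).$$
Take $h=\lceil\Lambda\rceil+j$ for $j=0,1,\dots$. The right side is then at most $e^{-2j/\tau}$. Bound the first $q(\lceil\Lambda\rceil+t)$ singular values by one, and sum the others in groups of $q$. Since $\Lambda\ge\tau\ge1$,
$$\Delta_t(P)\le q\Big(\lceil\Lambda\rceil+t+\sum_{j\ge0}e^{-4j/\tau}\Big)\le q\Big(\Lambda+t+2+\frac\tau4\Big)\le5qt\Lambda .$$

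**3) History critics.** We have $\operatorname{Cov}(x_{j},x_0)=F^j\operatorname{Cov}(x_0)$ for $j\ge0$. Summing block norms and using (A1)–(A3),

$$\sigma^2I\preceq\operatorname{Cov}(y_{1:T})\preceq(1+2K\tau)I\preceq3K\tau I. \tag{13}$$

Let $c\ge0$ be a canonical correlation between $y_{P,1:T}$ and $y_{\bar P,1:T}$. It is the correlation of two linear combinations of unit variance. By (13), their coefficient vectors each have squared norm at least $1/(3K\tau)$. Applying the lower bound in (13) to their difference gives $2(1-c)\ge2\sigma^2/(3K\tau)$. Hence $1-c^2\ge\sigma^2/(3K\tau)$.

By (11), and because $x_0$ has dimension at most $mN$, at most $qT+mN$ canonical correlations are nonzero. The mutual information therefore satisfies

$$\mathrm I(y_{P,1:T};y_{\bar P,1:T})=-\frac12\sum_k\ln(1-c_k^2)\le(qT+mN)\Lambda. \tag{14}$$

Take $T=ht$. Apply the chain rule to $y_{P,1:T}$ in blocks of length $t$, and drop variables from each term. This gives

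$$\mathrm I(y_{P,1:T};y_{\bar P,1:T})\ge\sum_{k=1}^{h-1}\mathrm I\big(y_{P,kt+t};y_{\bar P,1:kt}\mid y_{P,1:kt}\big)=\frac12\sum_{k=1}^{h-1}\ln\frac{\det S_k}{\det S_k'}. \tag{15}$$

Here $S_k$ and $S'_k$ are the covariances of $y_{P,kt+t}$ given $y_{P,1:kt}$ and given $y_{1:kt}$, respectively. They satisfy $0\prec S_k'\preceq S_k\preceq I$. Concavity of $\ln\det$ gives
$$\ln\frac{\det S_k}{\det S'_k}\ge\operatorname{tr}S_k^{-1}(S_k-S_k')\ge\operatorname{tr}(S_k-S_k').$$
By stationarity and martingale convergence, $\operatorname{tr}(S_k-S_k')\to\Delta_t(P)$ as $k\to\infty$. Combine (14) and (15), divide by $h$, and let $h\to\infty$. The result is $\Delta_t(P)\le2qt\Lambda$, which completes the proof of (10).

**4) From predictions to Q-functions.** The residual $\zeta_{i,t}=y_{i,t}-\mathbb E[y_{i,t}\mid\mathcal D_{\mathcal N}]$ is independent of $\mathcal D_{\mathcal N}$. The function $\phi_{i,t}(u)=\mathbb E\,r_i(u+\zeta_{i,t})$ is 1-Lipschitz, and
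$$Q_i=r_{i,0}+\sum_{t\ge1}\gamma^t\phi_{i,t}\big(\mathbb E[y_{i,t}\mid\mathcal D_{\mathcal N}]\big).$$

Take a partition attaining (3). For $i\in P$, define $\hat Q_i$ by the same formula with $\mathcal D_P$ in place of $\mathcal D_{\mathcal N}$, keeping the functions $\phi_{i,t}$. This critic is admissible because $P\subseteq\mathcal N_i^\kappa$. By the Cauchy–Schwarz inequality and (10),
$$\sum_{i\in P}\mathbb E(Q_i-\hat Q_i)^2\le\frac{\gamma}{1-\gamma}\sum_{t\ge1}\gamma^t\Delta_t(P)\le\frac{20\,m\,\gamma^2}{(1-\gamma)^3}\,\Lambda\,e(P).$$
Summing over the parts gives the term $\Lambda\beta_\kappa$ in (4). Using instead $\Delta_t(P)\le m|P|$, which follows from (A2), gives the term $1$. ∎

## Appendix B: Proofs of Propositions 3 and 4

For a scalar $U$ that is jointly Gaussian with the data, define the explained variance

$$\mathrm{ex}(U\mid S)=\operatorname{Var}\mathbb E[U\mid\mathcal D_S]=\sup_Y\frac{\operatorname{Cov}(U,Y)^2}{\operatorname{Var}Y}, \tag{16}$$

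where $Y$ ranges over nonzero linear combinations of $\mathcal D_S$. In all examples of Section V, the rewards at times $t\ge2$ are centered and independent of the data. Hence $Q_i=r_{i,0}+\gamma\,\mathbb E[r_{i,1}\mid\mathcal D_{\mathcal N}]$, and the error of agent $i$ in (1) equals

$$\gamma^2\big(\mathrm{ex}(r_{i,1}\mid\mathcal N)-\mathrm{ex}(r_{i,1}\mid\mathcal N_i^\kappa)\big). \tag{17}$$

**1) Proposition 3.** Put $\mu=\rho^{R+1}$. Since $\tau\ell\ge3$, the parameters satisfy

$$R\ge\min\{\kappa,\tau\ell/3\},\qquad \mu\ge30\kappa\sigma,\qquad L\le5\kappa/R. \tag{18}$$

*Assumptions.* After $t\ge1$ noiseless steps, each register is zero or $\rho^t$ times one initial coordinate, and each initial coordinate is used at most twice. This block of $F^t$ has norm at most $\sqrt2\rho^t$. The one-step map from the registers to $p$ has norm at most $\sqrt2\rho$, so the block of $F^t$ into $p$ has norm at most $2\rho^t$. The block from $z$ to $v$ has norm $1\le e\rho$ at $t=1$ and vanishes afterwards. Thus $\|F^t\|\le7\rho^t$.

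In $x_t$, each source sample appears in at most two hidden coordinates and at most two coordinates of $p$, with coefficients of modulus at most one. Each of these hidden coordinates contains one source sample, and each coordinate of $p$ contains at most two. The sources therefore contribute at most $(2+4)/9$ to $\|\operatorname{Cov}(x_t)\|$. The variables $z,n,n'$ contribute at most $1/9+2\sigma^2$. As $\sigma<1/600$, (A2) holds. The noises $n,n'$ give (A3).

*Chains.* Group the agents into $R$ chains $(k,u_k)_{k=1}^L$ with $u_{k+1}=\bar u_k$. Along one chain, put $\vartheta_k=\theta_{k,-1-\bar u_k}$. By (6) and (7), the measurements at time $0$ are
$$p_k=\mu(\vartheta_k-\vartheta_{k-1})+3\sigma z_k+\sigma n_k,\qquad\vartheta_0=\vartheta_L=0.$$
Different chains use disjoint variables, and the measurements $v$ at time $0$ are independent of all of them. The next reward of the $k$th agent in the chain is $z_k$ plus fresh noise. So (17) is determined by how well $p_1,\dots,p_L$ explain $z_k$.

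*Global data.* The sum $\sum_jp_j$ has variance $2L\sigma^2$ and covariance $\sigma/3$ with $z_k$. Hence $\mathrm{ex}(z_k\mid\mathcal N)\ge1/(18L)$.

*Local data.* The first and last segments are more than $2\kappa$ apart. Any combination $Y=\sum_jc_jp_j$ available within a ball thus has $c_1=0$ or $c_L=0$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}Y\ge\frac{\mu^2}{9}\sum_{j<L}(c_j-c_{j+1})^2\ge\frac{\mu^2c_k^2}{9L}.$$
Also $\operatorname{Cov}(z_k,Y)=\sigma c_k/3$. By (16) and (18), the local explained variance is at most
$$\frac{\sigma^2L}{\mu^2}\le\frac{L}{900\kappa^2}\le\frac1{36L}.$$

Every agent therefore has error at least $\gamma^2/(36L)\ge\gamma^2R/(180\kappa)$. The bound on $R$ in (18) finishes the proof. ∎

**2) Proposition 4.** Set
$$R=\Big\lfloor\log_2\frac1{12\kappa\sigma}\Big\rfloor,\qquad k_0=\lceil\log_4\kappa\rceil,\qquad N=\kappa+1+k_0+R.$$
Then $R\ge\ell$ and $N\le3\kappa+R$. System (8) has $F^2=0$, $\|F\|\le2\le7/e$ and $\operatorname{Cov}(x_t)\preceq(6/9+\sigma^2)I$. The noise $n$ gives (A3).

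Fix $k$ with $k_0\le k<k_0+R$, so that

$$\kappa\le4^k\le\frac1{144\kappa\sigma^2}. \tag{19}$$

Let $i=\kappa+1+k$. We bound the error of agent $i+1$, whose ball $B$ excludes agent $1$. Its next reward is $-2g_{i,0}$ plus fresh noise. By (17), its error is
$$4\gamma^2\big(\operatorname{Var}(g_{i,0}\mid\mathcal D_B)-\operatorname{Var}(g_{i,0}\mid\mathcal D_{\mathcal N})\big).$$

For $j\le i$, write $g_j,p_j,n_j$ for the values at agent $j$ and time $j-i$. Then $p_j=g_j-\lambda_jg_{j-1}+\sigma n_j$, and $g_1,\dots,g_i$ enter no other measurement up to time $0$. Let $h_j=\lambda_1\cdots\lambda_j$, so that $h_i=2^k$.

*Global data.* Telescoping gives
$$h_i\sum_{j\le i}\frac{p_j}{h_j}=g_i+\sigma h_i\sum_{j\le i}\frac{n_j}{h_j}.$$
By (19), $\operatorname{Var}(g_i\mid\mathcal D_{\mathcal N})\le\sigma^24^k(\kappa+4/3)\le1/48$.

*Local data.* The variable $\eta=\sum_{j\le i}h_jg_j$ is uncorrelated with $p_2,\dots,p_i$, because $h_j=\lambda_jh_{j-1}$. It is therefore independent of $\mathcal D_B$. Using (19) again,
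$$\operatorname{Var}(g_i\mid\mathcal D_B)\ge\frac{\operatorname{Cov}(g_i,\eta)^2}{\operatorname{Var}\eta}\ge\frac{4^k}{9\big(\kappa+\frac43\,4^k\big)}\ge\frac1{21}.$$

Each of these $R$ agents has error at least $4\gamma^2(1/21-1/48)\ge\gamma^2/10$. Hence $\varepsilon_\kappa^{\rm H}\ge\gamma^2R/(10(3\kappa+R))$, which implies the claim. ∎

**3) Bounded rewards that depend on the action.** In either example, add an action $a_{i,t}$ and an observed coordinate $\tilde a_{i,t}=a_{i,t-1}+n''_{i,t}$. Here $a$ and $n''$ are fresh centered Gaussians of variance $1/9$. This block is independent of the original system and satisfies (A1)–(A3).

Replace the reward $r_{i,t}$ by $\tanh(\tilde a_{i,t})\tanh(r_{i,t})$, which is 1-Lipschitz. The terms of $Q_i$ with $t\ge2$ still vanish. The term with $t=1$ is
$$\gamma\,\psi(a_{i,0})\,\mathbb E[\tanh r_{i,1}\mid\mathcal D_{\mathcal N}],\qquad\psi(a)=\mathbb E\tanh(a+n''),$$
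and $\psi$ is odd. The best truncated critic has the same form with $\mathcal D_{\mathcal N_i^\kappa}$.

Let $\chi$ and $\chi'$ be the differences between the global and local predictions of $r_{i,1}$ and of $\tanh r_{i,1}$, respectively. Then $\chi$ is independent of the local data, and $\operatorname{Cov}(r_{i,1},\chi)=\mathbb E\chi^2$. Gaussian integration by parts gives
$$\mathbb E[\chi'\chi]=\mathbb E[\chi\tanh r_{i,1}]=\mathbb E[\tanh' r_{i,1}]\;\mathbb E\chi^2 .$$
By the Cauchy–Schwarz inequality, the new error is at least $\mathbb E\psi(a_{i,0})^2\,(\mathbb E\tanh'r_{i,1})^2$ times the old one. This factor is bounded below by a positive absolute constant, since $r_{i,1}$ is centered with variance at most one. ∎

## Appendix C: Proof of Proposition 5

The upper bound is Proposition 2(b) with $\nu=2$. For the lower bound, assume $\beta_{2\kappa}>0$. Let $\mathcal F$ be the family of nonempty sets contained in some ball of radius $\kappa$. Then $\mathcal N\notin\mathcal F$, so $e(S)\ge1$ for every $S\in\mathcal F$. Write $d_i$ for the degree of $i$, and $\alpha(S)=\sum_{i\in S}\alpha_i$.

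**1) A linear program.** By duality,

$$V:=\min_{\omega\ge0}\Big\{\sum_{S\in\mathcal F}\omega_Se(S):\sum_{S\ni i}\omega_S=1\ \ \forall i\Big\}
=\max_{\alpha\in\mathbb R^N}\big\{\alpha(\mathcal N):\alpha(S)\le e(S)\ \ \forall S\in\mathcal F\big\}. \tag{20}$$

We round an optimal $\omega$ as in Kleinberg and Tardos [16]. Draw sets independently with probabilities proportional to $\omega$, and assign each agent to the first draw that contains it. The resulting parts have diameter at most $2\kappa$.

An edge is cut only if the first draw that meets it contains exactly one of its ends. The sets meeting the edge have total weight at least one. So the edge is cut with probability at most the total weight of the sets containing exactly one end. The expected number of cut edges is thus at most $V$, and

$$V\ge N\beta_{2\kappa}/2. \tag{21}$$

Let $\alpha$ be optimal. By complementary slackness, each $i$ lies in a set $S\in\mathcal F$ with $\alpha(S)=e(S)$. Therefore $\alpha_i\ge e(S)-e(S\setminus\{i\})\ge-d_i$.

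**2) Integer sensor counts.** Root a spanning tree, and let $A_i$ be the sum of $\alpha$ over the subtree of $i$. Put $\epsilon_i=\lceil A_i\rceil-A_i\in[0,1)$ and
$$\tilde\alpha_i=\lceil A_i\rceil-\sum_{j\text{ child of }i}\lceil A_j\rceil=\alpha_i+\epsilon_i-\sum_{j\text{ child of }i}\epsilon_j .$$
These integers satisfy $\tilde\alpha(\mathcal N)\ge V$ and $\tilde\alpha_i\ge-2d_i$.

In $\tilde\alpha(S)-\alpha(S)$, a positive term $\epsilon_i$ survives only if $i\in S$ is the root or has its parent outside $S$. Hence $\tilde\alpha(S)\le2e(S)+1\le3e(S)$ for $S\in\mathcal F$.

Set $k_i=3d_i+\tilde\alpha_i$. Then $1\le k_i\le6d$, and

$$\sum_ik_i\ge6|\mathcal E|+V,\qquad\sum_{i\in S}k_i\le6\,\#\{\text{edges meeting }S\}\quad(S\in\mathcal F). \tag{22}$$

**3) The sensor matrix.** Let $M$ have $k_i$ rows for each agent $i$ and six columns for each edge. An entry may be nonzero only if its edge is incident to its agent.

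By (22) and Hall's theorem, the rows belonging to any one ball can be matched to distinct permitted columns. Some maximal minor of these rows is therefore a nonzero polynomial in the entries. There are finitely many balls, so a generic $M$ has linearly independent rows in every ball. Scale it so that $\|M\|\le1$. Then there is $s>0$ with $\|M^\top c\|\ge s\|c\|$ for every $c$ supported on the rows of one ball.

Let $\Pi$ be the orthogonal projection onto $\ker M^\top$. By (22), $\operatorname{tr}\Pi\ge V$.

**4) The system.** Store a hidden coordinate of $\theta$ for each column at one end of its edge. Store a hidden coordinate of $z$ for each row at its agent. Each agent measures its own rows of
$$p_t=M\theta_{t-1}+3\sigma z_t+\sigma n_t,\qquad v_t=z_{t-1}+\sigma n'_t .$$
The local dimension is at most $6d+18d$. Moreover $F^2=0$ and $\|F\|\le1$, and (A2) and (A3) hold for $\sigma\le1/2$.

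Let $l(i)$ be the row of agent $i$ with the largest diagonal entry of $\Pi$, and set $r_{i,t}=v_{l(i),t}$. Then $\sum_i\Pi_{l(i)l(i)}\ge V/(6d)$. All data other than $p_0$, including past data, are independent of $(p_0,z_0)$. The following computation thus covers both types of critic.

Write $l=l(i)$. Since $\Pi M=0$, the variable $(\Pi p_0)_l$ has variance $2\sigma^2\Pi_{ll}$ and covariance $\sigma\Pi_{ll}/3$ with $z_{l,0}$. So $\mathrm{ex}(z_{l,0}\mid\mathcal N)\ge\Pi_{ll}/18$.

A local combination $c^\top p_0$ has variance at least $s^2\|c\|^2/9$ and covariance $\sigma c_l/3$ with $z_{l,0}$. So $\mathrm{ex}(z_{l,0}\mid\mathcal N_i^\kappa)\le\sigma^2/s^2$.

By (17) and (21),
$$\varepsilon_\kappa\ge\gamma^2\Big(\frac{V}{108\,dN}-\frac{\sigma^2}{s^2}\Big)\ge\gamma^2\Big(\frac{\beta_{2\kappa}}{216\,d}-\frac{\sigma^2}{s^2}\Big).$$
Letting $\sigma\to0$ proves (9). ∎
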